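# Substitutable Context-Free Tree Languages Are Simple

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik and Yoshinaka learn $r$-substitutable tree languages from positive data, assuming that the target has a *simple* context-free tree grammar, one that neither duplicates nor deletes subtrees. We show that substitutability itself removes the need for duplication. From any context-free tree grammar $G$ one can compute a number $r$ such that, if the language of $G$ is $r$-substitutable, then it has a simple grammar of rank $r$. Hence a tree language that is substitutable at all ranks is context-free if and only if it is simple, and the existing learner applies to it. The number $r$ cannot be chosen independently of $G$, and the theorem fails for inside-out derivations.

## 1 Introduction

Results in grammatical inference often rest on two assumptions, one on the grammar that generates the target language and one on the way substructures are distributed in that language. A basic assumption of the second kind is *substitutability*: two substructures that share one environment share all their environments. Clark and Eyraud [1] combined it with context-free string grammars. Kasprzik and Yoshinaka [2] defined $r$-substitutability for trees, where a substructure may have up to $r$ holes, and combined it with simple context-free tree grammars (SCFTGs).

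General context-free tree grammars may duplicate their arguments and are considerably more powerful. For example, they generate the set of perfect binary trees. Duplication is named as a topic for future work in [2], and it was taken up by Yoshinaka [3] and by Clark, Kanazawa, Kobele and Yoshinaka [4], who give distributional learners for restricted classes of duplicating grammars.

We ask a question that comes before the design of such learners and, to our knowledge, has not been considered: *does a substitutable tree language ever need duplication?* For ordinary, or outside-in, derivations the answer is no, provided that substitutability holds up to a rank computable from the grammar (Theorem 1). The grammar is arbitrary, and there is no bound on the number of copies it makes.

The closest earlier results are copying theorems, which deduce a restricted grammar from a property of the language. Arnold and Dauchet [5] treat tree languages of the form $\{f(t,t)\mid t\in T\}$, and Engelfriet and Skyum [6] treat string languages of a similar form. Engelfriet and Maneth [7] remove unbounded copying from macro tree transducers of linear size increase. Word problems of groups are substitutable string languages, and Gilman and Shapiro [8] show, under assumptions including determinism, that those accepted by nested stack automata are context-free. Our theorem needs no determinism, growth bound or special form of the trees. It concerns trees rather than their yields, so it does not settle the question for groups.

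The proof borrows several tools. The first step uses Higman's lemma [9]. Yuyama [10] also uses this lemma and minimal representatives, to normalize grammars for sublanguages of the word problem of $\mathbb Z^d$. Our intermediate grammar is a multiple context-free tree grammar [11]. The later steps use Parikh's decomposition of derivations [12], an exchange argument in the style of Eckmann and Hilton [13], and Ershov's order of evaluation for expressions [14].

Organization of the paper: Section 2 collects definitions and elementary facts. Section 3 proves the theorem, derives its consequences for learning, and gives two counterexamples that delimit it. Section 4 concludes.

## 2 Preliminaries

### 2.1 Stubs, Forests and Substitutability

We use the terminology of [2]. Trees are over a finite ranked alphabet $\Sigma$. An *$l$-stub*, or stub of *rank* $l$, is a tree in which the variables $x_1,\dots,x_l$, its *holes*, appear once each as leaves, in this order. A tree is a $0$-stub, and $x_1$ is a $1$-stub. We write $s[s_1,\dots,s_l]$ for the result of plugging $s_1,\dots,s_l$ into the holes of $s$. When the $s_j$ are stubs, the new holes are renumbered from left to right. For a $1$-stub $u$, we write $u^n$ for its $n$-fold composition.

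A *forest* is a tuple $F=(t_1,\dots,t_l)$ of trees, its *components*. An *occurrence* of $F$ in $t$ is a representation $t=s[F]$. Its *$i$-th node* is the root of $t_i$. Occurrences are *disjoint* if all their nodes are pairwise incomparable in the ancestor order.

An *$l$-environment* has the form $e=c[\#(F)]$, where $c$ is a $1$-stub and $F$ is a forest of length $l$. For an $l$-stub $s$ we put $e\odot s=c[s[F]]$. Given a tree language $L$, we call $e$ an environment *of* $s$ if $e\odot s\in L$.

**Definition 1 ([2]).** $L$ is *$r$-substitutable* if any two stubs of rank at most $r$ that share an environment have the same environments.

We call $L$ *fully substitutable* if it is $r$-substitutable for every $r$.

Write $s\equiv s'$ if $s$ and $s'$ share an environment. Write $F\sim F'$ if $s[F],s[F']\in L$ for some stub $s$. A stub or forest *occurs* if it is related to itself.

**Lemma 1.** *Let $L$ be $r$-substitutable. The following hold for stubs of rank at most $r$ and forests of length at most $r$.*

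*(a) The relations $\equiv$ and $\sim$ are equivalences on the occurring stubs and forests. Replacing a stub or forest by an equivalent one in a tree of $L$ gives a tree of $L$.*

*(b) Let $s$ occur, and let $s'$ result from $s$ by replacing a substub $u$ by $u'$. Then $s\equiv s'$ if and only if $u\equiv u'$.*

*(c) Let an occurring stub $s'$ result from $s$ by plugging trees $t_j$ into the holes $j\in J$. The class of $s$ is determined by $J$ and the classes of $s'$ and the $t_j$.*

*Proof.* (a) For stubs this is the definition. If $s[F]$, $s[F']$ and $s'[F]$ are in $L$, then $s$ and $s'$ share $\#(F)$, so $s'[F']\in L$. This gives replacement and transitivity for forests.

(b) A common environment of $s,s'$ yields one of $u,u'$. The other direction follows from (a).

(c) Let $\tilde s,\tilde s',\tilde t_j$ have the same data, and let $e\odot s'\in L$. Then $e\odot\tilde s'\in L$. Replacing each $\tilde t_j$ by $t_j$ shows that $s$ and $\tilde s$ share an environment. □

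### 2.2 Forks

We measure branching by a version of the Strahler number. The *top* of a set of nodes is their least common ancestor.

**Definition 2.** A *$0$-fork* is a single node. A *$(k+1)$-fork* is the union of two $k$-forks with incomparable tops.

A $(j+k)$-fork is the union of $2^j$ $k$-forks whose tops form a $j$-fork. Replacing nodes of a $k$-fork by descendants gives a $k$-fork.

**Lemma 2.** *(a) The number of nodes of a fork at or below any given node is zero or a power of two.*

*(b) A $qk$-fork coloured with $q$ colours contains a monochromatic $k$-fork.*

*(c) The nodes of a finite tree of degree at most $b\ge1$ without a $K$-fork can be processed, parents before children, so that at most $bK$ nodes are waiting at any time. Here a node is waiting if it is unprocessed and is the root or has a processed parent.*

*Proof.* (a) A node that is above members of both halves of a fork is above the whole fork. Use induction.

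(b) For a fork $X$ and a colour $c$, let $a_c(X)$ be the number of $i\geq0$ such that $X$ contains an $i$-fork of colour $c$. It suffices to show $\sum_c a_c(X)\ge j+1$ for every $j$-fork $X$. This is clear for $j=0$. If the two halves of $X$ have different vectors $(a_c)_c$, their componentwise maximum has a larger sum than one of them. If they have the same vector, each positive entry increases in the union.

(c) Suppose the largest fork is a $j$-fork. At most one child of the root has a $j$-fork in its subtree. Process the subtrees one after another, that one last. By induction at most $1+j(b-1)$ nodes are waiting. □

### 2.3 Context-Free Tree Grammars

A *context-free tree grammar* (CFTG) has ranked nonterminals, a start symbol of rank $0$, and finitely many rules $A(x_1,\dots,x_l)\to t$. Here $t$ is any term over terminals, nonterminals and $x_1,\dots,x_l$. Rules may be applied anywhere, which gives the same language as outside-in derivation [15]. The grammar is *simple* if each $x_i$ appears exactly once in $t$. An *$r$-SCFTG* is a simple grammar whose terminals and nonterminals have rank at most $r$.

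A terminal term with variables is uniquely of the form $s=\hat s[x_{i_1},\dots,x_{i_l}]$ for a stub $\hat s$. Its *word* is $w(s)=i_1\cdots i_l$. Let $\mathcal T_A$ be the set of terminal terms derived from $A(x_1,x_2,\dots)$.

We use grammars in which all nonterminals, including the start symbol $S$, have the same rank $m\ge1$. The language is $\mathcal T_S$, whose terms contain no variables. Rules have two types:

I. $A\to f(x_{i_1},\dots,x_{i_l})$ with $f\in\Sigma$, or $A\to x_i$;

II. $A\to B(C_1,\dots,C_m)$, where $C_i$ stands for $C_i(x_1,\dots,x_m)$.

By the fixed-point characterization of outside-in derivations [15], the sets $\mathcal T_A$ are obtained in stages. A rule of Type I contributes its right-hand side. A rule of Type II contributes all terms $\hat s_0[s_1,\dots,s_l]$, where $s_0\in\mathcal T_B$ has word $i_1\cdots i_l$, $s_j\in\mathcal T_{C_{i_j}}$, and all these terms are from earlier stages.

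**Lemma 3.** *From a CFTG with nonempty language one can compute an equivalent grammar of this form such that every $\mathcal T_A$ is nonempty, every nonterminal is reachable from $S$, and in every rule of Type II we have $C_i=S$ unless $x_i$ appears in a term of $\mathcal T_B$.*

*Proof.* To obtain the two types of rules, pad the nonterminals with unused parameters. Then introduce a nonterminal for each terminal and for each subterm of a right-hand side.

For $U\subseteq\{1,\dots,m\}$, introduce $A_U$ to generate the terms of $\mathcal T_A$ whose variables have indices in $U$. Fixed-point iteration determines which of these sets are nonempty, and we keep only those $A_U$. Give $A_U$ the rules of Type I of $A$ whose variables have indices in $U$. A rule of Type II becomes $A_U\to B_V(C'_1,\dots,C'_m)$, provided $B_V$ is kept. Here $V$ is the set of $i$ for which $(C_i)_U$ is kept, and $C'_i$ is $(C_i)_U$ for $i\in V$ and $S_\emptyset$ otherwise.

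The new start symbol is $S_\emptyset$. A second iteration finds the variables used by each nonterminal. Replace all unused arguments by the start symbol and delete unreachable nonterminals. □

## 3 Elimination of Duplication

Fix a grammar $G$ as in Lemma 3, and let $L$ be its language.

*Example 1.* The rules $S\to A(\diamond)$ and $A(x)\to a(A(b(x)))\mid f(x,x)$ generate the trees $a^n(f(b^n(\diamond),b^n(\diamond)))$. Every term of $A$ has the word $11$. Duplication is therefore easily removed by giving $A$ two parameters.

In general the terms of a nonterminal have arbitrarily long words. We shall keep boundedly many copies as parameters and divide the others into forests of bounded length that can be generated independently (Sections 3.1 and 3.2). A simple grammar has to grow such a forest out of a stub to which all its components are attached, and meanwhile other forests must wait. We show that only boundedly many need to wait (Sections 3.3 and 3.4).

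### 3.1 Neutral Words

A word is a *shuffle* of $w_1,\dots,w_b$ if its positions can be partitioned into subsequences spelling these words. We allow repetitions among the $w_j$, and we allow $b=0$.

For each nonterminal $A$ we compute a finite set $W_A$ of words and a finite set $Z_A$ of nonempty words. They satisfy the following conditions, in which (C2)–(C4) range over the rules $A\to B(C_1,\dots,C_m)$.

- **(C1)** If $A\to s$ is of Type I, then $w(s)\in W_A$.
- **(C2)** If $i_1\cdots i_l\in W_B$ and $w_j\in W_{C_{i_j}}$ for all $j$, then $v=w_1\cdots w_l$ is a shuffle of one word of $W_A$ and some words of $Z_A$.
- **(C3)** If $i_1\cdots i_l\in Z_B$ and $w_j\in W_{C_{i_j}}$ for all $j$, then $v=w_1\cdots w_l$ is a shuffle of words of $Z_A$.
- **(C4)** Every $v\in Z_{C_i}$ is a shuffle of words of $Z_A$.

Start with the words required by (C1) and with $Z_A=\emptyset$. As long as some $v$ violates a condition, do the following.

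1. If the condition is (C2) and $v$ has no subsequence in $W_A$, add $v$ to $W_A$.
2. Otherwise, in the case of (C2), first delete from $v$ one subsequence in $W_A$. Then, in all cases, delete subsequences in $Z_A$ as long as possible. Add the remainder, which is nonempty, to $Z_A$.

No added word has an earlier member of its set as a subsequence. Higman's lemma [9] says that every infinite sequence of words over a finite alphabet has a member that is a subsequence of a later one. So the procedure terminates.

By induction on the procedure, each $w\in W_A$ is the word of a term of $\mathcal T_A$. Fix such a term and call its stub $s_{A,w}$. By (C1), (C2) and induction on stages, the word of every term of $\mathcal T_A$ has a subsequence in $W_A$. In particular $W_S=\{\varepsilon\}$.

We can now define the constants. Let $\rho\ge2$ bound the ranks of the terminals and the lengths of all words in the sets $W_A$ and $Z_A$. Let $q\ge1$ bound $\sum_A\sum_{z\in Z_A}|z|$. Let $k$ be least with

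$$2^k>m\rho\,(k+2)^m, \tag{1}$$

and put

$$K=q\rho(k+2)+1,\qquad r(G)=3\rho^3K .$$

These numbers are computed from $G$ alone. **From here until Theorem 1 we assume that $L$ is $r(G)$-substitutable.** Sections 3.1–3.3 use Lemma 1 only for ranks and lengths up to $\rho^2$.

For a tuple $\Theta=(\Theta_1,\dots,\Theta_m)$ of tree languages, let $\Theta^{i_1\cdots i_l}=\Theta_{i_1}\times\dots\times\Theta_{i_l}$.

**Definition 3.** A tuple $\Theta$ of nonempty tree languages is a *valuation* of $A$ if there is a $1$-stub $c$ such that $c[\hat s[F]]\in L$ for all $s\in\mathcal T_A$ and $F\in\Theta^{w(s)}$. A word $z$ of length at most $\rho^2$ is *$A$-neutral* if $F\sim F'$ whenever $F\in\Theta^z$ and $F'\in\Theta'^z$ for valuations $\Theta,\Theta'$ of $A$.

Every tuple of nonempty languages is a valuation of $S$. Let $\Theta$ be a valuation of $A$, and let $\pi$ be a rule $A\to B(C_1,\dots,C_m)$. Then

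$$(\pi\Theta)_i=\{\hat s[F]\mid s\in\mathcal T_{C_i},\ F\in\Theta^{w(s)}\}$$

defines a valuation $\pi\Theta$ of $B$. Moreover, $\Theta$ is a valuation of each $C_i$. To see this for $C_i\ne S$, take a term of $\mathcal T_B$ containing $x_i$, leave one appearance of $x_i$ open, fill the other holes from $\pi\Theta$, and plug the result into $c$. It follows that every nonterminal has a valuation.

**Lemma 4.** *Let $\Theta$ be a valuation of $A$ and let $s\in\mathcal T_A$.*

*(a) If $x_i$ appears in $s$, then all trees of $\Theta_i$ are equivalent.*

*(b) Keep holes of $\hat s$ that spell a word $w\in W_A$, and fill the others with trees from the corresponding sets $\Theta_i$. The result is equivalent to $s_{A,w}$.*

*Proof.* For (a), fill all holes but one to obtain a common environment. In (b), $c[\#(F)]$ is a common environment for any $F\in\Theta^w$. □

**Lemma 5.** *Every word of $Z_A$ is $A$-neutral.*

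*Proof.* We use induction on the procedure. First consider the word in step 2 before any member of $Z_A$ is deleted from it.

For (C2), $v$ is the word of a term of $\mathcal T_A$, and some $w\in W_A$ has been deleted. By Lemma 4(b), any two fillings of the remaining positions, each from a valuation of $A$, give equivalent stubs. Hence the two filling forests are equivalent.

For (C3), plugging $F\in\Theta^v$ into the stubs $s_{C_{i_j},w_j}$ gives a forest of $(\pi\Theta)^{i_1\cdots i_l}$. Any two forests obtained in this way are equivalent, since $i_1\cdots i_l$ is $B$-neutral. A stub witnessing this yields a witness for the two forests that were plugged in.

For (C4), $v$ is $C_i$-neutral and every valuation of $A$ is one of $C_i$.

It remains to show that deleting a neutral subsequence $z$ from a neutral word leaves a neutral word $v'$. Let $F\in\Theta^{v'}$ and $F'\in\Theta'^{v'}$, and choose $E\in\Theta^z$ and $E'\in\Theta'^z$. Some stub gives a tree of $L$ both with the interleaving of $E,F$ and with that of $E',F'$. In the second tree replace $E'$ by $E$. This shows $F\sim F'$. □

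### 3.2 Decomposition into Stubs and Forests

We define an auxiliary grammar $H$. For $w\in W_A$ it has a *stub nonterminal* $[\![A,w]\!]$, generating $|w|$-stubs. For $z\in Z_A$ it has a *forest nonterminal* $\langle A,z\rangle$, generating forests of length $|z|$.

There is one rule for each instance of (C1)–(C4). For each instance of the last three conditions, fix a partition of $v$ as stated there. Call its words $z_1,\dots,z_b\in Z_A$ and, for (C2), $w\in W_A$. Below, $s_j$ is any stub generated by $[\![C_{i_j},w_j]\!]$, and $F_1,\dots,F_b$ are any forests generated by $\langle A,z_1\rangle,\dots,\langle A,z_b\rangle$.

- **(R1)** $[\![A,w(s)]\!]$ generates $\hat s$.
- **(R2)** If $[\![B,i_1\cdots i_l]\!]$ generates $s_0$, then $[\![A,w]\!]$ generates $s_0[s_1,\dots,s_l]$ with $F_1,\dots,F_b$ plugged into the holes belonging to $z_1,\dots,z_b$.
- **(R3)** $\langle B,i_1\cdots i_l\rangle$ generates $(s_1,\dots,s_l)$ with $F_1,\dots,F_b$ plugged into the holes belonging to $z_1,\dots,z_b$.
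- **(R4)** $\langle C_i,v\rangle$ generates the interleaving of $F_1,\dots,F_b$ given by the partition.

In (R3) we call $s_j$ the *head* of the $j$-th component. In (R4) every component has the head $x_1$.

**Lemma 6.** *Every stub generated by $[\![A,w]\!]$ is equivalent to $s_{A,w}$. Every forest generated by $\langle A,z\rangle$ is equivalent to the members of $\Theta^z$, for each valuation $\Theta$ of $A$. The nonterminal $[\![S,\varepsilon]\!]$ generates all of $L$.*

*Proof.* For the first two assertions we check that the rules preserve the stated classes. Rule (R1) is covered by Lemma 4(b). For the other rules, Lemma 1(a) shows that it suffices to check one choice of premises from the stated classes. Choose the fixed stubs $s_{\cdot,\cdot}$, and choose all forests from one valuation $\Theta$ of $A$. Then (R2) is covered by Lemma 4(b). The result of (R3) lies in $(\pi\Theta)^{i_1\cdots i_l}$ and that of (R4) lies in $\Theta^v$, so Lemma 5 applies.

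For the last assertion, call a tuple $\Theta$ of arbitrary tree languages *$A$-covered* if $\langle A,z\rangle$ generates all of $\Theta^z$ for each $z\in Z_A$. We prove the following by induction on the stage $n$ of $s$.

> If $s\in\mathcal T_A$, $\Theta$ is $A$-covered and $F\in\Theta^{w(s)}$, then one can keep holes of $\hat s$ spelling some $w\in W_A$ so that filling the others from $F$ gives a stub generated by $[\![A,w]\!]$.

For Type I use (R1). Otherwise $s=\hat s_0[s_1,\dots,s_l]$ comes from a rule $A\to B(C_1,\dots,C_m)$. By (R4), $\Theta$ is $C_i$-covered for every $i$. Define $\Theta'$ like $\pi\Theta$, but using only terms of stage less than $n$. By induction, each tree of $\Theta'_i$ consists of a stub generated by some $[\![C_i,w']\!]$, filled with a forest of $\Theta^{w'}$. Since $\Theta$ is $A$-covered, (R3) shows that $\Theta'$ is $B$-covered.

Split $F$ into parts $E_1,\dots,E_l$ belonging to $s_1,\dots,s_l$. Apply the induction hypothesis to $s_0$, $\Theta'$ and $(\hat s_1[E_1],\dots,\hat s_l[E_l])$. For each kept hole $j$, apply it to $s_j$, $\Theta$ and $E_j$. Now (R2) gives the required stub, its forest premises being available because $\Theta$ is $A$-covered.

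Finally, take $A=S$ and $\Theta=(\emptyset,\dots,\emptyset)$. □

### 3.3 A Bound on Branching

The forests generated by one nonterminal are equivalent, but their individual components need not be.

**Definition 4.** Let $Y$ be a forest nonterminal. The pair $(Y,i)$ is *light* if the $i$-th components of the forests generated by $Y$ lie in finitely many classes, and *heavy* otherwise. A component in a derivation of $H$ is light or heavy according to its pair.

There are at most $q$ pairs. We show that heavy components cannot form large forks. Say that a set $T$ of trees *spreads* if there is a stub $h$, whose holes form a $k$-fork, such that $h[t_1,\dots,t_{2^k}]$ occurs for all $t_1,\dots,t_{2^k}\in T$.

**Lemma 7.** *Let $F$ have length at most $\rho$. Suppose that a tree of $L$ has disjoint occurrences of forests equivalent to $F$ whose $i$-th nodes form a $(k+2)$-fork. Then the set of $i$-th components of all forests equivalent to $F$ spreads.*

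*Proof.* Replace each of these forests by $F$. Split the fork into four $k$-forks $X_1,\dots,X_4$, with incomparable tops, from left to right.

For each $p\le2^k$ we form a new occurrence of $F$. Its $i$-th node is the $p$-th node of $X_2$. Its earlier nodes are those of the old occurrence through the $p$-th node of $X_1$. Its later nodes are those of the old occurrence through the $p$-th node of $X_3$.

The new occurrences are disjoint, and only their $i$-th components meet the subtree at the top of $X_2$. They can be replaced independently by arbitrary forests equivalent to $F$. Let $h$ be that subtree with holes at $X_2$. □

The next lemma returns to the original grammar $G$. We choose a tree of $L$ in which so many subtrees are inequivalent that $G$ cannot produce it, even by copying.

**Lemma 8.** *Let $u$ be a $1$-stub and $t$ a tree. If $\{u^n[t]\mid n\ge0\}$ spreads, then it meets only finitely many classes.*

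*Proof.* Suppose it meets infinitely many. Then the trees $u^n[t]$ are pairwise inequivalent, since a repetition would make their classes eventually periodic.

Let $h$ witness spreading. Call its holes *sockets*, and let the *trunk* consist of the nodes of $h$ at or above a socket. For a trunk node $v$ and $\vec n\in\mathbb N^{2^k}$, let $h_v(\vec n)$ be the subtree at $v$ of $h[u^{n_1}[t],\dots,u^{n_{2^k}}[t]]$. Let $|\vec n|_v$ be the sum of the entries for the sockets at or below $v$. We claim that

$$h_v(\vec n)\equiv h_v(\vec n')\iff|\vec n|_v=|\vec n'|_v. \tag{2}$$

Fix the contents of all but two sockets below $v$, obtaining a $2$-stub $g$. The stubs $g[x_1,t]$ and $g[t,x_1]$ share an environment, so $g[u[t],t]\equiv g[t,u[t]]$. This in turn gives a common environment of $g[u[x_1],x_2]$ and $g[x_1,u[x_2]]$. Thus copies of $u$ can be moved between sockets without changing the class. Move them all into one socket and apply Lemma 1(b). This proves (2).

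Next we claim that there is a number $n_0$, independent of $\vec n$ and $v$, with the following property.

> (∗) If cutting subtrees out of $h_v(\vec n)$ leaves a stub equivalent to some $s_{A,w}$, and this stub contains the whole tree in socket $p$, then $n_p\le n_0$.

To see this, refill the holes of the stub as follows.

- A hole at a trunk node $v'$ receives $h_{v'}(\vec 0)$.
- A hole strictly inside a socket, on the path to its final $t$, had a subtree $u'[u^a[t]]$, where $u'$ is a subtree of $u$ containing $x_1$. It receives $u'[t]$.
- Every other hole receives its original content, which is a subtree of $h$, $u$ or $t$.

The result is some $h_v(\vec n')$ with $n'_p=n_p$. The trees used for refilling come from a fixed finite set, so the result lies in a fixed finite set of classes. By (2), $|\vec n'|_v$ is bounded. This proves (∗).

Choose $\vec n$ with all entries greater than $n_0$ such that $h_v(\vec n)\not\equiv h_{v'}(\vec n)$ for all incomparable trunk nodes $v,v'$. Such a choice exists: if the entries are drawn independently and uniformly from $N$ values, (2) shows that each pair fails with probability at most $1/N$. Fix $t_*\in L$ containing the filled stub $h$, and let $v_0$ be the root of that stub. Since $k\ge1$, $v_0$ is not a socket.

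A *region* consists of a nonterminal $A$, a valuation $\Theta$ of $A$, a term $s\in\mathcal T_A$, and a node of $t_*$, its root, whose subtree is $\hat s[F]$ for some $F\in\Theta^{w(s)}$. The region *contains* the nodes covered by terminal symbols of $\hat s$. Its *exits* are the roots of the components of $F$. We need two facts.

(i) A region has at most $m$ exits on the trunk. Indeed, exits belonging to the same variable have equivalent subtrees by Lemma 4(a).

(ii) A region rooted on the trunk contains at most $\rho$ sockets. Indeed, by Lemma 4(b), cutting its subtree at some set of at most $\rho$ exits leaves a stub equivalent to some $s_{A,w}$. If the region contained more sockets, one would remain intact, contrary to (∗).

Start with a region for $S$ whose term is $t_*$. A region whose term $\hat s_0[s_1,\dots,s_l]$ comes from a rule $\pi$ of Type II splits into an upper region for $(B,\pi\Theta,s_0)$ and lower regions for $(C_{i_j},\Theta,s_j)$. The lower regions are rooted at the exits of the upper one. Pass to the region containing $v_0$, and repeat. Stages decrease, so we end with a region containing only $v_0$.

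Let $\nu$ count the sockets not contained in the current region. It grows from $0$ to $2^k$. Passing to a lower region does not change $\nu$. On passing to the upper region, the lost sockets belong to lower regions rooted on the trunk. By (i) and (ii), $\nu$ then grows by at most $m\rho$.

Each missing socket is at or below a trunk exit. By (i) and Lemma 2(a), $\nu$ is always a sum of $m$ numbers from $\{0,1,2,4,\dots,2^k\}$. It therefore takes at most $(k+2)^m$ values. Hence $2^k\le m\rho(k+2)^m$, contradicting (1). □

**Lemma 9.** *If $(Y,i)$ is heavy, then no tree of $L$ has disjoint occurrences of forests generated by $Y$ whose $i$-th nodes form a $(k+2)$-fork.*

*Proof.* Suppose that there are such occurrences. For a derivation $D$ from $Y$, let $\tau(D)$ be the $i$-th component of its result. By Lemmas 6 and 7 there is a $2$-stub $g$ such that $g[\tau(D),\tau(D')]$ occurs for all $D,D'$.

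Replace every stub premise of a forest rule by a fixed stub generated by the same nonterminal. This does not change the class of $\tau(D)$. We may therefore treat these stubs as constants and consider derivation trees made of forest rules only.

The *type* of a derivation node is $(Y',J)$, where $Y'$ is its nonterminal and $J$ is the set of indices of its components that end up inside $\tau(D)$. The type and the rule at a node determine the types of its children. A *loop* is a derivation fragment with one open leaf, of the same type as its root.

*Step 1: loops act on classes.* Let $D_1^+$ and $D_2^+$ result from inserting a loop $P$ into $D_1$ and $D_2$, at any nodes of its type $(Y',J)$. We show that $\tau(D_1)\equiv\tau(D_2)$ implies $\tau(D_1^+)\equiv\tau(D_2^+)$.

Write $\tau(D_j)=c_j[F_j]$, where $F_j$ consists of the $J$-components at the chosen node. The loop plugs these components into a fixed tuple of stubs, an operation we denote by $F\mapsto PF$. All trees $c_j[F_{j'}]$ and $c_j[PF_{j'}]$ are values of $\tau$.

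The stubs $g[c_1[\vec x],c_2[F_1]]$ and $g[c_1[F_1],c_2[\vec x]]$ share an environment. Hence

$$g[c_1[PF_1],c_2[F_1]]\equiv g[c_1[F_1],c_2[PF_1]].$$

It follows that the $2|J|$-stubs $g[c_1[P\vec x],c_2[\vec y]]$ and $g[c_1[\vec x],c_2[P\vec y]]$ share an environment. Plugging in $F_1,F_2$ gives

$$g[\tau(D_1^+),\tau(D_2)]\equiv g[\tau(D_1),\tau(D_2^+)].$$

The same holds with $D_2$ in place of $D_1$. If $\tau(D_1)\equiv\tau(D_2)$, the two right-hand sides are equivalent. So are the two left-hand sides, and Lemma 1(b) gives the claim.

*Step 2: some loop has an infinite orbit.* There is a set $Q$ of types such that the derivations using exactly the types in $Q$ give infinitely many classes. We consider only these derivations.

As in [12], they arise from finitely many base derivations, each using all of $Q$, by repeatedly inserting loops from a finite set $P_1,\dots,P_d$. Indeed, a sufficiently high derivation has a subtree of bounded height with $|Q|+2$ nodes of one type on a path. One of the $|Q|+1$ loops between them can be removed without losing a type.

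Each $P_j$ can be inserted into every derivation under consideration. By Step 1 it induces a map $\varphi_j$ on the classes of the trees $\tau(D)$. These maps commute, since two insertions into one derivation can be made in either order. Every class is thus obtained from one of finitely many by some $\varphi_1^{n_1}\cdots\varphi_d^{n_d}$. If all orbits of all $\varphi_j$ were finite, there would be finitely many classes.

Hence there are a derivation $D$ and a loop $P$ such that inserting $P$ repeatedly at one node of $D$ gives infinitely many classes. These classes form an orbit of a map, so they are pairwise distinct.

*Step 3: reduction to Lemma 8.* Let $(Y',J)$ be the type of $P$, and now let $P$ act on whole forests. Let $\iota(j)$ be the index of the output component that receives input component $j$. Replacing $P$ by a power, we may assume $\iota\circ\iota=\iota$.

An output component whose index is outside the image of $\iota$ is constant. An output component $j$ in the image receives input component $j$, and otherwise only components whose indices are outside the image. Let $E=(t_1,\dots,t_l)$ be the forest at the chosen node after one insertion. It follows that

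$$P^nE=(u_1^n[t_1],\dots,u_l^n[t_l])$$

for fixed $1$-stubs $u_j$, with $u_j=x_1$ outside the image of $\iota$. All these forests are generated by $Y'$ and so are equivalent. By Step 2 and Lemma 1(b), for some $j\in J$ the trees $u_j^n[t_j]$ meet infinitely many classes.

Replace each occurrence assumed at the outset by the forest derived by $D$ with one insertion of $P$. We obtain disjoint occurrences of $E$ in a tree of $L$. Their $j$-th nodes lie at or below the old $i$-th nodes and therefore form a $(k+2)$-fork. By Lemma 7, $\{u_j^n[t_j]\mid n\ge0\}$ spreads. This contradicts Lemma 8. □

### 3.4 Construction of a Simple Grammar

Let $\mathcal K_0$ consist of the classes of $x_1$, of the stubs $s_{A,w}$, and of all light components. This set is finite. It contains $L$, which is the class of $s_{S,\varepsilon}$.

For a finite set $\mathcal K\supseteq\mathcal K_0$ of classes of rank at most $r(G)$, we define an $r(G)$-SCFTG $G_{\mathcal K}$ in the manner of the conjectures in [1, 2]. Its nonterminals are the members of $\mathcal K$, and its start symbol is $L$. It has the rules

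- $\kappa\to f(x_1,\dots,x_l)$ whenever $f(x_1,\dots,x_l)\in\kappa$;
- $\kappa\to\kappa_1(\vec x_1,\kappa_2(\vec x_2),\vec x_3)$ whenever $s_1[\vec x_1,s_2[\vec x_2],\vec x_3]\in\kappa$ for some $s_1\in\kappa_1$ and $s_2\in\kappa_2$.

By Lemma 1(b), each nonterminal generates only members of its class. Call a stub *built* if it is $x_1$ or is generated by its own class. Plugging a built stub into a hole of a built stub gives a built stub, provided that the result has a class in $\mathcal K$.

A *target* is a stub generated by a stub nonterminal of $H$, or a light component of a forest generated by a forest nonterminal of $H$. Every target has its class in $\mathcal K_0$.

**Lemma 10.** *For some finite $\mathcal K$, every target is built.*

*Proof.* Targets given by (R1) are built. We assemble every other target from copies of $x_1$ and from targets with smaller derivations, one plugging at a time. We show that all intermediate stubs have rank at most $r(G)$, and that their classes lie in a finite set independent of the target. Adding this set to $\mathcal K_0$ proves the lemma by induction.

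Let $D$ be the derivation. Consider its root and the forest nodes connected to the root through forest nodes. If the root derives a stub, regard that stub as its only component. Each component of any other such node is plugged into one component of its parent.

Declare the target *opened*. A component plugged into an opened component is *exposed*, and an exposed component is opened if and only if it is heavy. Let $\mathcal A$ be the tree consisting of the root and all nodes with an exposed component. Its degree is at most $\rho^2$. Each inner node other than the root has a heavy component.

*Step 1: $\mathcal A$ has no $K$-fork.* Otherwise the tops of the constituent $1$-forks form a $q\rho(k+2)$-fork of inner nodes, none of them the root. Colour each by a heavy pair for its nonterminal. By Lemma 2(b) we can select a $\rho(k+2)$-fork of one colour $(Y,i)$. The forests at the selected nodes have disjoint occurrences in the result of $D$. Mark their $i$-th nodes.

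We claim that if a node $\alpha$ of $\mathcal A$ has a $\rho j$-fork of selected nodes at or below it, then one component of $\alpha$ contains a $j$-fork of marks. This is clear for $j=0$. A $\rho(j+1)$-fork splits into $2^\rho>\rho$ many $\rho j$-forks with incomparable tops. By induction each top has a component containing a $j$-fork of marks. These components are disjoint subtrees, and two of them lie in the same component of $\alpha$. This proves the claim.

Thus the marks contain a $(k+2)$-fork. The result of $D$ occurs by Lemma 6, so this contradicts Lemma 9.

*Step 2: assembly.* Process $\mathcal A$ as in Lemma 2(c), with at most $\rho^2K$ nodes waiting. At the root, assemble $s_0[s_1,\dots,s_l]$ in the case of (R2), and otherwise take the head of the target. At any other node, treat each exposed component in turn. If it is heavy, plug its head into the corresponding hole. If it is light, plug in the whole component.

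Each piece used is $x_1$ or a target with a smaller derivation. After a node has been processed, the holes of the current stub are the target's own holes and the exposed components of the waiting nodes. At the end we have the target. The rank never exceeds $\rho+\rho^3K+\rho^2\le r(G)$.

*Step 3: finitely many classes.* Let $s$ be the current stub just after a node has been processed. Each component of a waiting node is exposed, or lies outside the target, or lies inside a light component that has already been plugged in whole. Cut the light components of this last kind out of $s$, and call the result $s^\circ$. Each component of a waiting node accounts for at most one hole, so $s^\circ$ has rank at most $\rho+\rho^3K$.

Now change $D$ by replacing the subderivation at every waiting node with a fixed derivation from the same nonterminal. This leaves $s^\circ$ unchanged. The new target is obtained from $s^\circ$ by plugging in light components and trees from a fixed finite set. Its class is in $\mathcal K_0$. By Lemma 1(c), there are only finitely many possibilities for the class of $s^\circ$, independently of $D$.

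The stub $s$ results from $s^\circ$ by plugging in light components, so the same holds for $s$ by Lemma 1(b). Processing the next node takes at most $\rho$ further pluggings of stubs with classes in $\mathcal K_0$. Processing the root likewise combines at most $\rho+1$ such stubs. Hence all intermediate classes lie in a fixed finite set. □

By Lemma 6 every tree of $L$ is a target, so $G_{\mathcal K}$ generates exactly $L$. The empty language is trivially simple, and we have proved the main result.

**Theorem 1.** *From a context-free tree grammar $G$ one can compute a number $r(G)$ such that, if the language of $G$ is $r(G)$-substitutable, then it is generated by an $r(G)$-SCFTG. In particular, a fully substitutable tree language is context-free if and only if it is generated by a simple context-free tree grammar.*

Such a language therefore has a semilinear Parikh image and, by [2, Proposition 1], a polynomial-time membership test. For learning we obtain the following.

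**Corollary 1.** *Let $r\ge r(G)$. If the language of $G$ is $r$-substitutable, then Algorithm 1 of [2] with parameter $r$ identifies it in the limit from positive data, with polynomial update time. Moreover, a single learner identifies all fully substitutable context-free tree languages in the limit from positive data.*

*Proof.* Theorem 1 of [2] gives the first assertion for $r$-substitutable languages of $r$-SCFTGs, and our Theorem 1 supplies such a grammar.

For the second assertion we use two facts about the grammar $\mathcal G_D$ that [2] constructs from a sample $D\subseteq L$ with parameter $r$. It generates a subset of $L$ whenever $L$ is $r$-substitutable [2, proof of Lemma 4]. If $L$ also has an $r$-SCFTG, then $\mathcal G_D$ generates $L$ once $D$ contains a certain finite set depending only on that grammar [2, Lemma 5].

At step $n$, keep the current conjecture if it generates the data $D$ seen so far. Otherwise replace it by $\mathcal G_D$ with parameter $n$. No conjecture overgeneralizes, so each incorrect conjecture is eventually replaced. Every sufficiently late replacement is correct. □

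### 3.5 Limits of the Theorem

We first show that the rank of substitutability has to depend on the grammar.

**Proposition 1.** *For every $r\ge1$ there is an $r$-substitutable language that has no simple grammar, but has a CFTG with nonterminals of rank at most $1$ and terminals of rank at most $2$.*

*Proof.* Take the rules

$$S\to A(a),\qquad A(x)\to A(g(x,x))\mid f_1(x,f_2(x,\dots f_r(x,x)\dots)).$$

They generate trees $T_n$, $n\geq0$, each containing $r+1$ copies of the perfect binary tree of height $n$. The sizes of the $T_n$ grow exponentially. By Parikh's theorem [12], the sizes of the trees of a simple grammar form a semilinear set. So there is no simple grammar for this language.

An occurring tree is determined by its root label and the number of $g$'s on any one path to a leaf. Thus, if a stub $s$ contains $a$, there is at most one $F$ for which $s[F]$ occurs. Let $s_1,s_2$ share $c[\#(F)]$, where $F$ has length at most $r$.

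Suppose $s_1[F]=s_2[F]$. The two stubs contain equally many $a$'s. If they contain one, all their environments use this same $F$, so they have the same environments. If they contain none, the components of $F$ cover all leaves in order. This determines their positions, and $s_1=s_2$.

Suppose $s_1[F]\ne s_2[F]$. Then $c$ contains no $a$, so $c=x_1$. No component of $F$ has a root $f_j$, since that would determine $n$. Hence each of $s_1,s_2$ has root $f_1$ and contains one of its $r+1$ copies intact. Both have $\#(F)$ as their only environment. □

In an *inside-out* derivation, a nonterminal is rewritten only after its arguments have become terminal trees. Here the theorem fails even for two copies.

**Proposition 2.** *Some fully substitutable language is generated by a CFTG under inside-out derivation but has no simple grammar.*

*Proof.* Let $p_n=a^n(d(b^n(\diamond)))$ and $L=\{f(p_n,p_n)\mid n\ge0\}$. This is the inside-out language of

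$$S\to B(A(\diamond)),\qquad B(x)\to f(x,x),\qquad A(x)\to a(A(b(x)))\mid d(x).$$

Let distinct stubs $s_1,s_2$ share $c[\#(F)]$. The environment would determine the stub if $c\neq x_1$, if $F$ contained $f$, or if $F$ had length two and contained $d$. In all remaining cases, both stubs contain $f$ and at least one $d$. Such a stub determines $n$ and has exactly one environment. So $L$ is fully substitutable.

The same cases show that two kinds of occurring stubs are equivalent only to themselves: those without $f$, and $2$-stubs with exactly one $d$.

Suppose $L$ has a simple grammar. We may take it in the normal form of [2, Definition 2], in which each rule produces one terminal or plugs one nonterminal into another. Each useful nonterminal generates equivalent stubs. Hence the stubs of the two kinds that are generated by useful nonterminals have size at most some $\beta$.

Take a derivation of $f(p_n,p_n)$ with $n>\beta$. Its subderivations whose results contain $f$ form a chain. The results start with $f(x_1,x_2)$, and each step adds at most $\beta$ symbols to one branch. The first result containing a $d$ contains exactly one and does not contain $\diamond$. It is a $2$-stub of the second kind and has size greater than $\beta$, a contradiction. □

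## 4 Conclusion

Substitutability up to a computable rank forces a context-free tree language to have a simple grammar. For fully substitutable targets, the restriction to simple grammars in [2] therefore excludes no context-free tree language. Duplication does add substitutable languages if the rank of substitutability is fixed in advance, or if derivations are inside-out.

Our argument is not quantitatively efficient. The number $r(G)$ comes from a procedure whose termination rests on Higman's lemma. We give no bound on the size of the simple grammar, and hence none on the number of examples needed in terms of the size of $G$. It remains to determine how much smaller a duplicating grammar for a substitutable language can be. One may also ask whether every fully substitutable inside-out language has a multiple context-free tree grammar, as the language of Proposition 2 does.
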